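# The size of flat oceans: a sharp dimension–radius law for wide tanh, sigmoid, softplus and SiLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat ocean is a convex set of parameters on which a network's outputs on a dataset move by at most $\varepsilon$. We study how its radius trades against its dimension as $\varepsilon\to0$. We treat scalar-output MLPs of any depth with tanh, sigmoid, softplus or SiLU activations, $p$ parameters and $s\le p$ samples. All widths, including the input dimension, must exceed a fixed polynomial in $p/s$. For almost all parameters and inputs, the best radius in a given dimension has order $\varepsilon^{1/(m+1)}$ for an integer $m$. Radius $\varepsilon^{1/2}$ is available in $p-s$ dimensions, but radius $\varepsilon^{1/3}$ in at most $2p/s+1$. For $m=3$, $m=4$ and $m\ge5$, the dimension is at most $9/19$, $2/7$ and $1/m$ times $p_L/s$, plus $O(\sqrt{p/s})$, where $p_L$ counts the parameters of the last hidden layer. Every leading constant is optimal: at fixed depth, bounded $p/s$ and large width, it is attained on a nonempty open set of parameters and inputs.

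## 1 INTRODUCTION

An overparameterized network can be moved in many ways without changing its training outputs. With $p$ parameters, $s$ samples and one output, the parameters that produce given outputs typically form a manifold of dimension $p-s$ (Cooper, 2021). This manifold is curved. Weight averaging, linear model edits and convex constraints all use straight lines, so they depend on the convex sets that stay close to it.

Lanzillotta and Hofmann (2026) call these sets *flat oceans*. They seek oceans with both large dimension and large radius at an output tolerance $\varepsilon$. They build them from *frozen invariant subspaces*, on which the network with linearized activations is constant. For ReLU this gives oceans with zero tolerance. For smooth activations, their bounds certify a radius of order $\sqrt\varepsilon$. They note that activation curvature might cancel against interactions between layers, which could produce larger oceans outside their construction. They leave open both the maximum dimension of an ocean and its extent at a prescribed tolerance.

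In this work, we optimize over all oceans, including those that couple layers and those tailored to the data. Let $R_k(\varepsilon)$ be the best radius in dimension $k$. For the networks we consider,

$$R_k(\varepsilon)=\Theta\big(\varepsilon^{1/(m+1)}\big)\qquad(\varepsilon\to0)$$

for an integer $m$. Table 1 shows how many dimensions each exponent allows.

| Radius | Order $m$ | Largest possible dimension |
|---|---|---|
| $\varepsilon^{1/2}$ | $1$ | $p-s$ |
| $\varepsilon^{1/3}$ | $2$ | $2\,p/s$ |
| $\varepsilon^{1/4}$ | $3$ | $\frac9{19}\,p_L/s$ |
| $\varepsilon^{1/5}$ | $4$ | $\frac27\,p_L/s$ |
| $\varepsilon^{1/(m+1)}$ | $\ge5$ | $\frac1m\,p_L/s$ |

*Table 1: The dimension–radius law. The first row is exact almost everywhere. The others are almost-everywhere upper bounds, attained on open sets. Their additive error is $O(1)$ for $m=2$ or one hidden layer, and $O(\sqrt{p/s})$ otherwise.*

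**Our contributions.** We prove the upper bounds for scalar-output tanh, sigmoid, softplus and SiLU MLPs of any depth whose widths exceed $C(p/s)^7$ (Theorem 4). We give matching constructions at fixed depth, bounded $p/s$ and large width (Theorem 7). In this regime, an ocean with more than $2p/s+1$ dimensions has no better exponent than a ball in the Jacobian kernel. All layers contribute to the second row of the table. From the third row on, the leading term involves only the last hidden layer.

## 2 SETUP AND DEFINITIONS

### 2.1 Oceans and their radii

**Notation.** The network has input dimension $n_0$, hidden widths $n_1,\dots,n_L$ and one output. With $\bar h=(h,1)$, it computes

$$h_0=x,\qquad z_\ell=W_\ell\bar h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f=V\bar h_L.$$

Throughout, $\sigma$ is tanh, the sigmoid $\varsigma(z)=1/(1+e^{-z})$, softplus $\log(1+e^z)$ or SiLU $z\varsigma(z)$. The parameter is $\theta\in\mathbb R^p$, and an edit is $v=(A_1,\dots,A_L,B)$. The outputs on $X=(x_i)_{i\le s}$ form the vector $F_X(\theta)$, with root-mean-square norm $\|\cdot\|_X$. Its Jacobian at the base point $\theta_0$ is $J_X$. We set

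$$n=\min_{0\le\ell\le L}n_\ell,\qquad p_L=n_L(n_{L-1}+1),\qquad \beta=\frac ps\ge1,\qquad \rho=\frac{p_L}s.$$

An *$\varepsilon$-flat ocean* is a positive-dimensional convex set with $\theta_0$ in its relative interior, on which $\|F_X(\theta)-F_X(\theta_0)\|_X\le\varepsilon$. We consider oceans within distance one of $\theta_0$.

**Definition 1 (Best radius).** $R_k(\varepsilon)$ is the supremum of the radii of $k$-dimensional Euclidean balls contained in such oceans. The balls need not be centered at $\theta_0$.

### 2.2 Orders of flatness

**Definition 2 (Flat subspace).** A linear space $M$ of edits is *$m$-flat* if $F_X(\theta_0+v)-F_X(\theta_0)=O(\|v\|^{m+1})$ as $v\to0$ in $M$. The largest dimension of an $m$-flat subspace is $d_m$.

Thus $d_0=p$ and $d_1=\dim\ker J_X$. These integers determine the radius exponents.

**Proposition 3 (From orders to radii).** If $d_{m+1}<k\le d_m$, then $R_k(\varepsilon)=\Theta(\varepsilon^{1/(m+1)})$ as $\varepsilon\to0$, with constants depending on $(\theta_0,X)$.

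Proof: Appendix A.1.

On one sample, $m$-flatness of an $r$-dimensional space imposes

$$D_m(r)=\binom{r+m}{m}-1$$

equations. The law involves the constants $c_m=\sup_{r\ge1}r^2/D_m(r)$, with $r$ an integer. Their values are

$$c_2=2,\qquad c_3=\tfrac9{19},\qquad c_4=\tfrac27,\qquad c_m=\tfrac1m\quad(m\ge5).\tag{1}$$

Let $\kappa_m$ be the largest integer $\kappa\ge0$ with $D_m(\kappa)\le\kappa\beta$. For $m\ge3$ we have $\kappa_m\le\sqrt{6\beta}$, and for $m>\beta$ we have $\kappa_m=0$.

**Paper structure.** Section 3 bounds $d_m$, and Section 4 attains the bounds. Section 5 draws consequences for the loss. The main proofs are in Appendix A.

## 3 THE DIMENSION–RADIUS LAW

**Theorem 4 (Maximum dimension at each order).** There is an absolute constant $C$ with the following property. Suppose $\eta:=C\beta^7/n<1$. Then, for Lebesgue-almost every $(\theta_0,X)$,

$$\boxed{d_1=p-s,\qquad d_2\le2\beta+\eta,\qquad d_m\le c_m\rho+\kappa_m+\eta\quad(m\ge3).}$$

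If $L=1$, the term $\kappa_m$ can be dropped.

Proof: Appendices A.2–A.5. In particular $d_m=0$ for large $m$, so Proposition 3 applies to every $k$.

**Corollary 5 (The square-root barrier).** In the setting of Theorem 4, $R_k(\varepsilon)=\Theta(\sqrt\varepsilon)$ whenever $2\beta+1\le k\le p-s$.

For comparison, the Jacobian kernel of the last hidden layer is frozen invariant and has dimension at least $p_L-s$. For ReLU, a small ball in this kernel preserves the outputs exactly. For our activations, even the quadratic part of the response can vanish on at most $2\beta+1$ dimensions.

**Where the constants come from.** A $k$-dimensional subspace has about $kp$ degrees of freedom and must satisfy $sD_m(k)$ equations. This count predicts $d_m\approx\kappa_m$. It has the right leading term for $m=2$, but can be far too small for $m\ge3$.

The reason is that edits to disjoint groups of last-layer units have additive effects, so their mixed derivatives vanish automatically. A group needs $sD_m(r)/r$ parameters to carry $r$ directions. Filling the layer with such groups gives $\rho r^2/D_m(r)$ directions. The best block size is $r=3$ for $m=3$, $r=2$ for $m=4$ and $r=1$ for $m\ge5$. Theorem 4 says that no other arrangement improves the leading term.

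**Proof strategy.** The activations of generic samples are algebraically independent numbers. A flat subspace imposes relations on every sample, and their total number cannot exceed the transcendence degree of the subspace. We bound the relations from below using the powers of the last-layer preactivation velocities. We then show that any additional freedom in the subspace forces additional relations.

## 4 CONSTRUCTING EXTREMAL OCEANS

The preceding counts do not show that the equations are independent or have real solutions. The next result supplies both facts.

**Proposition 6 (Block construction).** Fix $L,m,r,\bar\beta$ and $\delta\in(0,1)$. Let $\beta\le\bar\beta$, and let $n$ be large in terms of these constants. Take coordinate spaces $\mathcal V_1,\dots,\mathcal V_G$ of one of two kinds:

1. $G=1$, and $\mathcal V_1$ consists of all hidden-layer parameters;
2. the $\mathcal V_g$ consist of the incoming weights and biases of disjoint groups of units in layer $L$.

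If $sD_m(r)\le(1-\delta)\,r\dim\mathcal V_g$ for every $g$, then $d_m\ge Gr$ on a nonempty open set of pairs $(\theta_0,X)$.

**Theorem 7 (Sharpness).** Fix $L$ and $\bar\beta$. Let $\beta\le\bar\beta$, and let $n$ be large in terms of $L$ and $\bar\beta$. Each of the inequalities

$$d_2\ge2\beta-5,\qquad d_m\ge c_m\rho-4\quad(m\ge3)$$

holds on a nonempty open set of pairs $(\theta_0,X)$.

Proofs: Appendix A.6. Open sets have positive measure, so no leading constant in Theorem 4 can be lowered. We do not claim that the lower bounds hold almost everywhere.

## 5 FROM FUNCTION TO LOSS

If $\theta_0$ fits the targets exactly, the squared loss at $\theta$ is $\|F_X(\theta)-F_X(\theta_0)\|_X^2$. At pairs covered by Theorem 4, the best convex region with loss at most $\lambda$ therefore has radius $\Theta(\lambda^{1/4})$ in every dimension from $2\beta+1$ to $p-s$. Convex regions also capture little of the low-loss volume.

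**Corollary 8 (Volume).** In the setting of Theorem 4, the largest volume of an $\varepsilon$-flat ocean is $\Omega(\varepsilon^{(p+s)/2})$ and $O(\varepsilon^{(p+s)/2-\beta-1/2})$.

*Proof.* For the lower bound, take the product of a ball of radius $c\sqrt\varepsilon$ in $\ker J_X$ and a ball of radius $c\varepsilon$ in its orthogonal complement. For the upper bound, the $k$th largest semiaxis of the John ellipsoid is at most $R_k(\varepsilon)$. So $s$ semiaxes are $O(\varepsilon)$, another $p-s-d_2$ are $O(\sqrt\varepsilon)$, and the rest are at most one. ∎

By contrast, the full set of parameters near $\theta_0$ that meet the tolerance has volume $\Theta(\varepsilon^s)$, because $J_X$ has rank $s$.

**Trained parameters.** Theorem 4 holds almost surely whenever $(\theta_0,X)$ has a joint density. For an analytic loss and almost every step size, stochastic gradient steps pull null sets back to null sets (Crăciun and Ghoshdastidar, 2025, Theorem 1). The theorem thus covers every finite iterate when the inputs and an independent initialization have densities.

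## 6 RELATED WORK

**Finite flat regions.** Hochreiter and Schmidhuber (1997) measure flatness by boxes of nearly constant error. Lanzillotta and Hofmann (2026) is the closest work and the source of our question. They construct oceans and certify radii, and they record the Taylor conditions that an exact smooth ocean must satisfy. We bound how many dimensions can satisfy these conditions to each order. Huang et al. (2026) travel along the curved low-loss set by alternating null-space steps with corrections.

**Jacobian rank and identifiability.** Madden and Thrampoulidis (2023) compute generic Jacobian ranks for shallow networks. Fefferman (1994) and Vlačić and Bölcskei (2021) prove identifiability of deep tanh networks. The identity $d_1=p-s$ belongs to this circle of results. Our contribution concerns $m\ge2$.

**Linear spaces near a variety.** Landsberg (1997) studies how closely a linear space can osculate a manifold at a general point without lying in it. Debarre and Manivel (1998) study linear spaces on general complete intersections, where dimension counting is essentially correct. Network equations are special, and that count fails for $m\ge3$.

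**Tools.** We use the theorem of Ax (1971) and the maximal-rank argument of Flanders (1962). The conditioning step in Lemma 14 imitates correlation rounding (Raghavendra and Tan, 2012). Lemma 17 is the stationarity argument from the theory of secant varieties (Ådlandsvik, 1987; Blomenhofer and Casarotti, 2023). Cancelling units by copies with opposite readout is a standard device, used for example by Madden and Thrampoulidis (2023).

## 7 CONCLUSION

We have determined, to leading order, the optimal almost-everywhere trade-off between dimension and radius exponent for wide scalar-output MLPs with four standard activations. The result concerns $\varepsilon\to0$. It is compatible with large radii at a fixed tolerance, since saturation or width can make the constants in Proposition 3 large. Controlling those constants remains open. So do the cases of GELU and several outputs, and whether typical trained networks attain the bounds.

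## A Theoretical analysis

### A.1 Radii and constants

*Proof of Proposition 3.* A ball of radius $c\varepsilon^{1/(m+1)}$ in an $m$-flat subspace gives the lower bound.

For an orthonormal $k$-frame $Q$, consider the Taylor polynomial of degree $m+1$ of $u\mapsto F_X(\theta+Qu)-F_X(\theta)$. It is nonzero at $\theta=\theta_0$, since $k>d_{m+1}$. By compactness, its coefficient norm is bounded below uniformly in $Q$ and in $\theta$ near $\theta_0$. Equivalence of norms and Taylor's theorem give $c>0$ and $\lambda\in(0,1)$ such that

$$\sup_{\|u\|\le r}\|F_X(\theta+Qu)-F_X(\theta)\|_X\ge cr^{m+1}\quad\text{whenever } r\le\lambda,\ \|\theta-\theta_0\|\le\lambda.$$

Contract any ball of radius $r$ in an ocean toward $\theta_0$ by the factor $\lambda$. By convexity it stays in the ocean, so $c(\lambda r)^{m+1}\le2\varepsilon$. ∎

*Proof of (1).* For $m=2,3,4,5$, the ratio $D_m(r)/r^2$ equals

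$$\frac{1+3/r}2,\quad\frac{r+6+11/r}6,\quad\frac{r^2+10r+35+50/r}{24},\quad\frac{r^3+15r^2+85r+225+274/r}{120}.$$

These convex functions have their integer infima at $r=\infty,3,2,1$, respectively. The quantity $D_m(r)/m$ is nondecreasing in $m$ and equals one at $r=1$. This settles $m>5$. ∎

We will also use that $D_m(r)/r$ is nondecreasing in $r$. This holds because $D_m$ is a polynomial with nonnegative coefficients and no constant term.

### A.2 Activations as algebraic variables

For a tuple $a$ of complex numbers and a subfield $\mathbb K\subset\mathbb C$, let $\operatorname{tr}(a/\mathbb K)$ be the transcendence degree of $\mathbb K(a)$ over $\mathbb K$. The **deficiency** $\operatorname{def}(a/\mathbb K)$ is the length of $a$ minus $\operatorname{tr}(a/\mathbb K)$. We use three standard facts.

- **(F1)** $\operatorname{def}((a,b)/\mathbb K)=\operatorname{def}(a/\mathbb K)+\operatorname{def}(b/\mathbb K(a))$.
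- **(F2)** $\operatorname{def}(a/\mathbb K)\le\operatorname{def}(a/\mathbb K(b))\le\operatorname{def}(a/\mathbb K)+\operatorname{tr}(b/\mathbb K)$.
- **(F3)** As $\partial$ ranges over the derivations of $\mathbb C$ that vanish on $\mathbb K$, the vectors $\partial a$ form a space of dimension $\operatorname{tr}(a/\mathbb K)$, with a basis over $\mathbb K(a)$. Hence polynomial equations over $\mathbb K$ satisfied by $a$ have Jacobian rank at most $\operatorname{def}(a/\mathbb K)$ at $a$.

For tanh, sigmoid and SiLU, give each hidden unit the variable $y=h$. For softplus, give it two variables, $y=\sigma'(z)$ and $h$. Then

$$\sigma^{(t)}(z)=\pi_t(y),\qquad \pi_t\in\mathbb Q(z)[y].$$

In the first three cases this holds for $t\ge0$, with $\deg\pi_t=t+1$. For softplus it holds for $t\ge1$, with $\deg\pi_t=t$. For SiLU, use $\sigma^{(t)}=z\varsigma^{(t)}+t\varsigma^{(t-1)}$ and $\varsigma=y/z$. Preactivations will be nonzero wherever we use these formulas.

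Let $\xi=\xi(x)$ list the entries of $x$ and all unit variables. Unless stated otherwise, the entries of $\theta$ are algebraically independent over $\mathbb Q$, and $\mathbb K_0=\mathbb Q(\theta)$.

We need the following form of Theorem 3 of Ax (1971). *If $\psi_1,\dots,\psi_N$ are analytic functions on a connected real-analytic manifold and are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(\psi,e^\psi)$ has transcendence degree at least $N+\operatorname{rank}(d\psi)$ over $\mathbb R$.* Here the rank is the generic rank.

**Lemma 9 (Independence).** Let $\Gamma\subset\mathbb R^{n_0}$ be a connected analytic submanifold of codimension $c$, with $3\cdot4^Lc<n$. For every countable field $\mathbb K\subset\mathbb R$, almost every $x\in\Gamma$ satisfies $\operatorname{def}(\xi(x)/\mathbb K)\le3\cdot4^Lc$.

*Proof.* We build two lists of functions on $\Gamma$, starting from $\psi=x$ and $g=(x,e^x)$. For $\ell=1,\dots,L$, append $z_\ell$ to $\psi$ and $y_\ell$ to $g$. For softplus, follow each such stage by one that appends $h_\ell$ to both lists. At every stage $g$ has $n_0$ more entries than $\psi$, and $\mathbb R(g)$ and $\mathbb R(\psi,e^\psi)$ have the same algebraic closure.

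At stage $t$, let $e_t$ be the deficiency of $g$ over $\mathbb R$. Let $b_t$ be the number of independent rational combinations of $\psi$ that are constant on $\Gamma$. Ax's theorem, applied to a maximal independent sublist, gives $e_t\le b_t+c$. Initially $b_0\le c$.

Suppose stage $t$ appends $z_\ell$. Each rational relation is an affine equation in $h_0,\dots,h_{\ell-1}$, which belong to the previous list $g$. Any $b\le n$ independent relations give independent equations, as follows. Their coefficient matrix has blocks $C_i'+C_{i+1}W_{i+1}$, with bias columns omitted, where $C_i'$ and $C_{i+1}$ hold the rational coefficients of $h_i$ and $z_{i+1}$. Select $b$ independent columns from these rational matrices. A suitable choice of weights leaves the selected columns of $C_i'$ in place and adds large multiples of the selected columns of $C_{i+1}$ to unused positions in block $i$. Some $b\times b$ minor is therefore a nonzero rational polynomial in the weights, so it is nonzero at $\theta$. Hence $\min(b_t,n)\le e_{t-1}$.

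Suppose stage $t$ appends $h_\ell$. Exponentiating an integer relation shows that a product of integer powers of the $e^x$, $y$ and $1-y$ is constant. A transcendence basis of $(e^x,y_1,\dots,y_\ell)$ omits at most $e_{t-1}$ entries. By unique factorization, a relation involving no omitted entry is trivial. Each entry accounts for at most two coefficients, so $b_t\le2e_{t-1}$.

Induction over at most $2L$ stages gives $e_t\le(3\cdot2^t-1)c$. The final list contains $\xi$. Choose a transcendence basis among the functions in $\xi$. Each of the countably many nonzero polynomials over $\mathbb K$ in this basis is a nonzero analytic function, and so vanishes only on a null set. ∎

Call $(\theta,X)$ **generic** if the entries of $\theta,\xi(x_1),\dots,\xi(x_s)$ are algebraically independent over $\mathbb Q$. By Lemma 9 with $c=0$ and Fubini's theorem, almost every pair is generic. Moreover, a generic pair can be extended by further generic samples.

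**Lemma 10 (Separation).** Let $\mathbb K\supset\mathbb K_0$ and $\operatorname{def}(\xi/\mathbb K)\le q$. Let $\mathbb K_\ell$ be generated over $\mathbb K$ by $x$ and the variables of the layers before hidden layer $\ell$. Suppose

$$\sum_{e=1}^{n_\ell}\sum_{t=0}^m\sigma^{(t)}(z_{\ell,e})\,b_{e,t}=b$$

for vectors $b_{e,t},b$ over $\mathbb K_\ell$. Then one complex subspace $\mathcal S$ of dimension at most $q$ contains every $b_{e,t}$, for all but at most $2q$ units $e$.

*Proof.* This is a polynomial system over $\mathbb K_\ell$ in the variables of layer $\ell$. Let $\mathcal S$ be the column space of its Jacobian. By (F1) and (F3), $\dim\mathcal S\le q$. The column of $y_e$ is $g_e(y_e)$, where $g_e=\sum_t\pi_t'b_{e,t}$. For softplus this sum starts at $t=1$, and $b_{e,0}$ is the column of $h_e$.

At most $q$ units have $y_e$ algebraic over $\mathbb K_\ell(y_1,\dots,y_{e-1})$. At most $q$ have $g_e(y_e)$ outside the span of the earlier $y$-columns. For any other unit, this span is cut out by linear equations over a field over which $y_e$ is transcendental. The polynomial $g_e$ therefore satisfies these equations identically. The $\pi_t'$ are nonzero and have distinct degrees, so each $b_{e,t}$ in the sum satisfies them too. ∎

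The **velocity** $a_{\ell,j}(v)$ is the derivative of $z_{\ell,j}$ along the edit $v$. Writing $A_{\ell,j}$ for row $j$ of $A_\ell$, we have

$$a_{\ell,j}(v)=\sum_eW_{\ell,je}\,\sigma'(z_{\ell-1,e})\,a_{\ell-1,e}(v)+A_{\ell,j}(v)\bar h_{\ell-1}.\tag{2}$$

The sum is absent for $\ell=1$. We abbreviate $a_j=a_{L,j}$.

**Lemma 11 (Zero velocities force low rank).** Let $\mathbb K\supset\mathbb K_0$ and $\operatorname{def}(\xi/\mathbb K)\le q$. Let $J$ be a set of units in layer $\ell$. Suppose $a_{\ell,j}(v_j)=0$ for $j\in J$, where each edit $v_j$ has entries in $\mathbb K$.

(a) The matrix with rows $A_{\ell,j}(v_j)$, $j\in J$, has rank at most $3q+1$.

(b) If all $v_j$ equal $v$, $|J|>q$ and $n>4q$, then $A_1(v),\dots,A_{\ell-1}(v)$ have rank at most $6q+1$.

*Proof.* For $\ell=1$, apply (F3) to the affine equations in $x$. For $\ell>1$, apply Lemma 10 in layer $\ell-1$ to the equations (2) indexed by $J$. The vectors $b_{e,0}$ are the non-bias columns of the matrix, which proves (a).

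In (b), $b_{e,1}=a_{\ell-1,e}(v)\,(W_{\ell,je})_{j\in J}$. Any $q+1$ of these weight columns are independent. So at most $3q$ velocities in layer $\ell-1$ are nonzero. Apply (a) to the other units, of which there are more than $q$, and descend. ∎

An $n_\ell\times(n_{\ell-1}+1)$ matrix of rank at most $R$ is determined rationally by at most $R(n_\ell+n_{\ell-1}+1)$ numbers. Summing over layers gives the following bound for $R\ge1$.

- **(F4)** Any collection of hidden matrices of rank at most $R$, one per layer, together with a readout, has $O(Rp/n)$ degrees of freedom. This bounds both its transcendence degree and the dimension of the set of such collections.

### A.3 The cost of one sample

In Appendices A.3–A.5, $(\theta,X)$ is generic, implied constants are absolute, and $n/\beta^7$ is large. Flatness is the vanishing of Taylor coefficients, so it extends to complex subspaces. We work with complex subspaces of dimension at most $4\beta$, each with a chosen basis.

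Let $\mathbb K_0(M)$ be generated by the entries of the basis of $M$, and let $\tau(M)$ be its transcendence degree over $\mathbb K_0$. The **cost** of $M$ at a sample is $\operatorname{def}(\xi/\mathbb K_0(M))$. By (F1) and (F2), the $s$ costs sum to at most $\tau(M)$. Some sample therefore has cost $q$ with

$$sq\le\tau(M)\le p\dim M,\qquad\text{and hence}\qquad q\le4\beta^2.\tag{3}$$

At a given sample, regard the $a_j$ as linear forms on $M$. For a set $J$ of last-layer units, put

$$H_J(M)=\sum_{t=1}^m\dim\operatorname{span}\{a_j^t:j\in J\}.$$

**Lemma 12 (Lower bounds on the cost).** Let $M\ne0$ be $m$-flat, with $m\ge1$, and let $q$ be its cost at a sample. Then $q\ge1$. Moreover, $H_J(M)\le q$ for some set $J$ omitting at most $2q$ units.

*Proof.* Suppose $q=0$, and let $v$ be a basis vector. Lemma 10, applied to $\sum_jV_j\sigma'(z_{L,j})a_j(v)+B\bar h_L=0$, gives $B=0$ and $a_j(v)=0$ for all $j$. Applied to (2), it gives $A_L=0$ and zero velocities in layer $L-1$, and so on. Finally, $A_1\bar x=0$ gives $A_1=0$. This contradicts $v\ne0$.

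Now let $\Delta_j(v)$ be the Taylor series of the change in $z_{L,j}$ on $M$. Its linear part is $a_j$, and its coefficients lie in $\mathbb K_L$ for $\mathbb K=\mathbb K_0(M)$. Flatness says that

$$\sum_j\sum_{t=0}^m\sigma^{(t)}(z_{L,j})\,\frac{(V_j+B_j(v))\,\Delta_j(v)^t}{t!}=-B_{\rm bias}(v)$$

in degrees $1,\dots,m$. By Lemma 10, for all but $2q$ units the truncated polynomials $(V_j+B_j)\Delta_j^t$ lie in one space $\mathcal S$ of dimension at most $q$. For $t\ge1$, such a polynomial has no terms below degree $t$, and its degree-$t$ part is $V_ja_j^t$. Filtering $\mathcal S$ by order of vanishing gives $H_J(M)\le\dim\mathcal S$. ∎

In particular, every nonzero $1$-flat edit satisfies

$$\tau(v)\ge s.\tag{4}$$

Rescaling one entry to $1$ makes $\tau(v)\le p-1$. So the Jacobian on $p$ generic samples is invertible. Extending $X$ to $p$ generic samples shows that $J_X$ has rank $s$. This proves $d_1=p-s$.

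### A.4 The last hidden layer

Put $\nu=n_{L-1}+1$ and $h=h_{L-1}$. The rows belonging to one last-layer unit in $k$ basis edits form a matrix $A\in\mathbb C^{k\times\nu}$. We first isolate the directions in which $A\bar h$ is free.

**Lemma 13 (Free directions of a unit).** Suppose $\operatorname{def}(\xi/\mathbb K(A))=\operatorname{def}(\xi/\mathbb K)\le q$. There are a field $\mathbb K'\supset\mathbb K$, of transcendence degree at most $k(q+2k)$ over $\mathbb K$, and a subspace $E\subset\mathbb C^k$ such that:

- the annihilator $E^\perp$ has a basis of vectors $u$ for which $u$ and $u^\top A$ have entries in $\mathbb K'$;
- $\operatorname{tr}(A\bar h/\mathbb K'(\xi))=\dim E$.

*Proof.* Let $\mathbb L$ be the algebraic closure of $\mathbb K(A)$ in $\mathbb C$. Start with $\mathbb K'=\mathbb K$ and $E=\mathbb C^k$. We maintain the first property and keep $\mathbb K'\subset\mathbb L$. The hypothesis then implies $\operatorname{tr}(A/\mathbb K'(\xi))=\operatorname{tr}(A/\mathbb K')$.

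By (F3), derivations over $\mathbb K'$ and over $\mathbb K'(\xi)$ give the same space $\mathcal T$ of matrices $\partial A$, and this space has a basis over $\mathbb L$. Thus $\operatorname{tr}(A\bar h/\mathbb K'(\xi))=\dim\mathcal T\bar h$, and $\mathcal T\bar h\subset E$. If $\mathcal T\bar h=E$, stop.

Otherwise some $u\notin E^\perp$ satisfies $u^\top\mathcal T\bar h=0$. These are $\dim(u^\top\mathcal T)$ independent affine equations for $h$ over $\mathbb L(u)$. By (F1)–(F3), $\dim(u^\top\mathcal T)\le q+k$.

This rank bound and the condition $u\notin E^\perp$ define a nonempty constructible set over $\mathbb L$. By the Nullstellensatz it has a point $u\in\mathbb L^k$. Adjoining this $u$ raises the transcendence degree of $\mathbb K'$ by at most $k$. Adjoining $u^\top A$ then raises it by at most $\dim(u^\top\mathcal T)\le q+k$. Replace $E$ by $E\cap u^\perp$. The process stops within $k$ steps. ∎

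For a set $T$ of last-layer units, define $\tau_T(N)$ like $\tau(N)$, but omit the rows $A_{L,j}$ with $j\notin T$.

**Lemma 14 (Freedom forces equations).** Suppose $N$ has cost at most $q\le4\beta^2$ at a sample, $J$ omits at most $2q$ units, and $H_J(N)\le q$. There are subspaces $E_j\subset N^*$, for $j\notin T$, with the following properties. For $1\le e\le\dim N$, put

$$T_e=\{j\notin T:\dim E_j\ge e\},\qquad G_e=\sum_{j\in T_e}E_j.$$

Then, with $\omega=C_0\beta^3p/n$ and $C_0$ absolute:

(i) $\tau(N)\le\tau_T(N)+\omega+\nu\sum_e|T_e|$;

(ii) $H_J(N)\ge c_m^{-1}\sum_e\dim G_e$;

(iii) $N_e=G_e^\perp\subset N$ has a basis with $\tau_{T\cup T_e}(N_e)\le\tau_T(N)+\omega$.

*Proof.* Write $k=\dim N$ and $\mathcal G_t=\operatorname{span}\{a_j^t:j\in J\}$. Mark the units outside $J$. Also mark at most $q$ units of $J$ whose powers span every $\mathcal G_t$. Let $\mathbb K$ be generated over $\mathbb K_0$ by the entries counted in $\tau_T(N)$ and by the rows of the marked units.

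While adjoining the rows of some unit would increase $\operatorname{def}(\xi/\mathbb K)$, mark that unit and adjoin them. This happens at most $q$ times, so at most $4q$ units are marked. Each $\mathcal G_t$ has a basis over $\mathbb K(\xi)$.

For marked $j\notin T$, put $E_j=0$. For unmarked $j\notin T$, Lemma 13 supplies $\mathbb K_j'$ and $E_j$. All these fields together have transcendence degree at most

$$\tau_T(N)+4qk\nu+n_Lk(q+2k)$$

over $\mathbb K_0$. Over them, the rows of unit $j$ have transcendence degree at most $\nu\dim E_j$. Since $\nu,n_L\le p/n$, this proves (i).

For $j\in T_e$, the space $N_e$ lies in $E_j^\perp$. Its rows at unit $j$ are therefore defined over $\mathbb K_j'$ once we adjoin the at most $k^2$ coordinates of a basis of $N_e$. This proves (iii).

For unmarked $j\notin T$, the velocity $a_j$ differs from $A_{L,j}\bar h$ by a vector over $\mathbb K(\xi)$. So $a_j$ is a generic point of the affine space $a_j+E_j$ over $\mathbb K_j'(\xi)$. The polynomial condition $a^t\in\mathcal G_t$ holds at $a_j$, hence on this whole affine space. Taking leading terms gives $\operatorname{Sym}^tE_j\subset\mathcal G_t$.

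Order the nonzero $E_j$ by decreasing dimension $r_j$. Let $i_j$ be the dimension that $E_j$ adds to the sum $E_{<j}$ of its predecessors. Since $\operatorname{Sym}^tE_j\cap\operatorname{Sym}^tE_{<j}=\operatorname{Sym}^t(E_j\cap E_{<j})$,

$$H_J(N)\ge\sum_j\big[D_m(r_j)-D_m(r_j-i_j)\big]\ge\sum_ji_j\frac{D_m(r_j)}{r_j}\ge\frac1{c_m}\sum_ji_jr_j=\frac1{c_m}\sum_e\dim G_e.$$

This is (ii). ∎

**Lemma 15 (Removing groups of units).** Let $N$ be $m$-flat, with $m\ge2$. If $\tau_T(N)+\omega\dim N\le\delta s$ and $\delta<1$, then

$$(1-\delta)\dim N\le c_m\,\nu\,(n_L-|T|)/s.$$

*Proof.* We induct on $\dim N$. For $N\ne0$, choose a sample as in (3), and apply Lemmas 12 and 14. Since $q\ge1$, part (i) gives

$$0<(1-\delta)sq\le\nu\sum_e|T_e|.$$

Part (ii) gives $\sum_e\dim G_e\le c_mq$. Hence some nonempty $T_e$ satisfies $(1-\delta)\dim G_e\le c_m\nu|T_e|/s$. The space $N_e$ has dimension $\dim N-\dim G_e<\dim N$. By (iii), it satisfies the hypothesis with $T\cup T_e$. Adding its bound to the last inequality proves the claim. ∎

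### A.5 The earlier layers

Call an edit **thin** if $A_1,\dots,A_{L-1}$ all have rank at most $C_1\beta^4$. The absolute constant $C_1$ is fixed by the next proof. For $L=1$, every edit is thin. The gradient of a polynomial on $M^*$ is an element of $M$, and hence an edit.

**Lemma 16 (Relations have thin gradients).** Let $M$ have dimension $k$ and cost $q\le4\beta^2$ at a sample. Let $P$ be a polynomial on $M^*$ with at most $16\beta^2$ nonzero coefficients. Among the units with $P(a_j)=0$, all but $O(\beta^2)$ have $\nabla P(a_j)$ thin.

*Proof.* Assume $L\ge2$. Let $\mathbb K$ be generated by $\mathbb K_0(M)$, the coefficients of $P$, the input $x$ and the variables before layer $L-1$. The variables of layer $L-1$ have deficiency $q_1=O(\beta^2)$ over $\mathbb K$. Suppose that $I$ is a set of $k^2+q_1+1$ units with $P(a_j)=0$ and with $u_j=\nabla P(a_j)$ not thin.

By (2), the equations $P(a_j)=0$, $j\in I$, are polynomial over $\mathbb K$ in the variables of layer $L-1$. By (F3), their Jacobian has a space $\mathcal C\subset\mathbb C^I$ of left null vectors of dimension $k^2+1$. For $c\in\mathcal C$, define

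$$U_c:\mathbb C^I\to M,\qquad U_cw=\sum_{j\in I}c_jw_ju_j.$$

Put $\mathcal U=\{U_c:c\in\mathcal C\}$ and $w^e=(W_{L,je})_{j\in I}$. The Jacobian column of $y_e$ gives

$$\pi_1'(y_e)\,a_{L-1,e}(U_cw^e)+\iota\sum_{j\in I}c_jA_{L,je}(u_j)=0.$$

For softplus, $\pi_1'=1$ and $\iota=0$. Otherwise $\pi_1'$ has degree one and $\iota=1$.

The coordinates of the $u_j$ and of a basis of $\mathcal C$ form a tuple $\zeta$ of length $O(\beta^4)$. By (F1) and (F2), all but $O(\beta^4)$ units $e$ have two properties: $y_e$ is transcendental over $\mathbb K(\zeta)$, and $w^e$ is algebraically independent over $\mathbb Q(\zeta)$. Call these units regular. For regular $e$, the first property shows that $a_{L-1,e}$ vanishes on $\mathcal Uw^e$. The second shows that $w^e$ maximizes $\dim\mathcal Uw$.

If $w$ is such a maximizer and $U\in\mathcal U$ has $Uw=0$, then $\operatorname{im}U\subset\mathcal Uw$. Indeed, if $Uw'\notin\mathcal Uw$, then for small $t\ne0$ the space $\mathcal U(w+tw')$ contains both $Uw'$ and a perturbed basis of $\mathcal Uw$. This contradicts maximality.

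Let $E_*$ be the intersection of the spaces $\mathcal Uw^e$ over regular $e$. At most $k$ of them already have this intersection. Since $\dim\mathcal C>k^2$, some $c\ne0$ has $U_c$ vanishing at the corresponding $w^e$. Then $\operatorname{im}U_c\subset E_*$, so some $u_j$ lies in $E_*$.

Thus $a_{L-1,e}(u_j)=0$ for all regular $e$. The edit $u_j$ has cost at most $q+k$. By Lemma 11, its matrices $A_1,\dots,A_{L-1}$ have rank $O(\beta^4)$. For large $C_1$ it is thin, a contradiction. ∎

*Proof of Theorem 4.* The value of $d_1$ was found in Appendix A.3. For $m\ge2$ the claimed bounds are below $3\beta$, because $\kappa_m\le c_m\beta$. Passing to a subspace, it suffices to bound $m$-flat spaces $M$ of dimension $k\le4\beta$.

Complexify $M$, and let $N$ be the span of its thin edits. Write $M=N\oplus M_1$, with dimensions $k_0$ and $\kappa$. Give $N$ a basis of thin edits and extend it by a basis of $M_1$. By (F4),

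$$\tau_\varnothing(N)+\omega k_0\le\delta s,\qquad\delta=O(\beta^6/n)\le\tfrac12.$$

Lemma 15 gives

$$k_0\le c_m\rho+O(\beta^7/n).\tag{5}$$

This finishes the case $\kappa=0$, which includes $L=1$. Assume $\kappa\ge1$.

**Orders $m\ge3$.** Apply (3) and Lemma 12 to $M_1$, so that $H_J(M_1)\le q\le\kappa\beta$. We claim that $H_J(M_1)=D_m(\kappa)$.

Otherwise, let $t$ be the least degree in which the $a_j^t$, $j\in J$, fail to span $\operatorname{Sym}^tM_1^*$. Then $t\le q+1$, and a nonzero form of degree $t$ with at most $q+1$ monomials vanishes at these $a_j$. The space $M_1$ has no nonzero thin edit. By Lemma 16, the partial derivatives of the form vanish at the same units, with $O(\beta^2)$ exceptions. Repeat with a nonzero partial derivative. After $t$ steps, a nonzero constant vanishes at all but $O(\beta^4)<n$ units, which is impossible.

Hence $D_m(\kappa)\le\kappa\beta$, so $\kappa\le\kappa_m$. Together with (5), this is the required bound.

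**Order $m=2$.** Apply (3) and Lemma 12 to $M$. The $a_j$ span $M^*$ even after $O(\beta^2)$ units are removed. Otherwise Lemma 11 would give a nonzero $v\in M$ whose hidden matrices all have rank $O(\beta^2)$. Then (F4) would give $\tau(v)<s$, contradicting (4).

Let $P$ be a quadratic form vanishing at all $a_j$, $j\in J$. By Lemma 16 and the spanning property, the linear map $\nabla P$ takes values in $N$. Thus $P\in\operatorname{Sym}^2N$. So $M$ and $N$ have the same space of quadratic relations, and

$$H_J(M)\ge\tfrac12\kappa(\kappa+1)+\kappa k_0+H_J(N).$$

Apply Lemma 14 to $N$ with $T=\varnothing$, using the same sample and the same $J$. Put $g_e=\dim G_e$ and $\rho_e=\nu|T_e|/s$. Since $sq\le\tau(M)\le\kappa p+\tau(N)$,

$$\tfrac12\kappa(\kappa+1)+\kappa k_0+\tfrac12\sum_{e=1}^{k_0}g_e\le q\le\kappa\beta+\delta+\sum_{e=1}^{k_0}\rho_e.$$

If $k\le2\beta$ we are done. Otherwise, using $\delta\le\kappa/2$, we obtain

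$$\sum_{e=1}^{k_0}(2\rho_e-g_e)\ge\kappa(k-2\beta)+\kappa k_0>\kappa k_0.$$

Some $e$ therefore satisfies $\kappa+g_e<2\rho_e$. Lemma 15, applied to $N_e$ and $T_e$, gives $k_0-g_e\le2(\rho-\rho_e)+O(\beta^7/n)$. Adding the two inequalities gives $k\le2\rho+O(\beta^7/n)\le2\beta+O(\beta^7/n)$. ∎

### A.6 Attaining the bounds

**Lemma 17 (Stationarity).** Let $\Psi_x:\mathbb R^D\to\mathcal W$ be linear maps into a finite-dimensional space, depending analytically on a point $x$ of a connected manifold. Suppose that the images of $s$ of these maps never span $sD$ dimensions. Then there are a subspace $Z\subset\mathcal W$ and an integer $b\ge1$ such that $\dim\Psi_x^{-1}(Z)=b$ for almost every $x$, and $\dim Z\le(s+D)b$.

*Proof.* Ranks of analytic matrices are constant outside a null set, and all tuples below avoid null sets. Put $T_x=\operatorname{im}\Psi_x$. Let $b_t$ be the dimension of $\Psi_x^{-1}(T_{x_1}+\dots+T_{x_t})$. These integers are nondecreasing and at most $D$, and $b_s\ge1$. So $b_t=b_{t+1}=:b$ for some $s\le t\le s+D$.

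For this $t$, adding one point and then removing another leaves the preimage unchanged. Exchanging points one at a time shows that it is a space $\Lambda(x)$ independent of $x_1,\dots,x_t$. Let $Z$ be the smallest subspace containing $\Psi_x\Lambda(x)$ for almost every $x$. Then $Z\subset T_{x_1}+\dots+T_{x_t}$, and so $\Psi_x^{-1}(Z)=\Lambda(x)$.

Each of $T_{x_1},\dots,T_{x_{t+1}}$ meets the sum of the others inside $Z$. Modulo $Z$ they are therefore independent, each of dimension $D-b$. Hence $\dim Z+t(D-b)\le tD$. ∎

*Proof of Proposition 6.* Implied constants now depend on $L,m,r,\bar\beta,\delta$. The hypothesis gives $\dim\mathcal V_g\ge s\ge p/\bar\beta$. So $G\le\bar\beta$, and each group has at least $n/\bar\beta$ units. In case 1, the group is the whole last hidden layer.

Put $D=D_m(r)$. For a linear map $v:\mathbb R^r\to\mathcal V_g$, let $\varphi(\theta,v,x)\in\mathbb R^D$ collect the Taylor terms of degrees $1,\dots,m$ of $u\mapsto f(\theta+v(u),x)$. We use maps $v_g$ that only shift biases: unit $j$ of group $g$ is shifted by a linear form $\alpha_j(u)$.

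**Step 1: a manifold of flat inputs.** The functions $\sigma'',\dots,\sigma^{(m+1)}$ are linearly independent. We can therefore choose $D$ pairs $(\zeta_j,\alpha_j)$, with $\zeta_j\ne0$, such that the vectors $(\sigma^{(t+1)}(\zeta_j)\alpha_j^t/t!)_{t=1}^m$ form a basis of $\mathbb R^D$.

In each group, drive $D$ units from separate input coordinates, along disjoint chains of units with nonzero slopes. Give them preactivations $\zeta_j$ at $x=0$, shifts $\alpha_j$ and readout weight $1$. Give $D$ further units constant preactivations $\zeta_j$, shifts $\alpha_j$ and readout weight $-1$. Set the other readout weights to zero, and make all preactivations nonzero at $x=0$. The $GD$ equations $\varphi(\theta,v_g,x)=0$ then hold at $x=0$, and their differentials in $x$ are independent.

Assign the remaining $\alpha_j$ in each group as evenly as possible over the grid $\{1,\dots,\lceil8rm/\delta\rceil\}^r$. Now perturb $\theta$ so that its entries are algebraically independent. By the implicit function theorem, the equations hold on a nonempty connected analytic manifold $\Gamma$ of codimension $GD$, on which no preactivation vanishes.

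**Step 2: the sample equations are independent.** Fix $g$, and write $\mathcal V=\mathcal V_g$. We claim that the derivative of $(\varphi(\theta,v,x_i))_{i\le s}$ in $v$, at $v_g$, is surjective for almost every $X\in\Gamma^s$.

Suppose not. By analyticity it is then never surjective. Apply Lemma 17 to $\Psi_x\lambda=\lambda\circ D_v\varphi(\theta,v_g,x)$. Let $\mathcal N\subset\operatorname{Hom}(\mathbb R^r,\mathcal V)$ be the annihilator of the resulting $Z$. By the constant rank theorem, $\Psi_x^{-1}(Z)$ equals a fixed $b$-dimensional space $\Lambda$ on a connected analytic submanifold $\Gamma'\subset\Gamma$, of codimension at most $D^2$ in $\Gamma$. Let $q=O(1)$ be the bound of Lemma 9 for $\Gamma'$, and put $q'=4q+1$.

Write $\lambda\in\Lambda$ as $(\lambda_1,\dots,\lambda_m)$ by degree, and define the forms $P_t(\alpha)=\lambda_t(\alpha^t)$. Differentiating the network gives, for $x\in\Gamma'$ and $w\in\mathcal N$,

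$$\sum_j\sum_{t=1}^m\frac{V_j\,\sigma^{(t)}(z_{L,j})}{t!}\;a_j\Big(w\big(\nabla P_t(\alpha_j)\big)\Big)=0,\tag{6}$$

where $j$ runs over the group. Let $\mathcal P$ be the span of all these forms, so that $\dim\mathcal P\ge b$. Let $r_0\ge1$ be the generic rank of their gradients.

We first show that

$$b\le D_m(r_0).\tag{7}$$

Choose a point $\alpha$ at which the rank is $r_0$ and some form is nonzero. By Euler's identity, $\alpha$ is outside the common kernel of the differentials. So some $r_0$-dimensional subspace containing $\alpha$ is complementary to that kernel. By the constant rank theorem, a member of $\mathcal P$ that vanishes on this subspace vanishes near $\alpha$, and hence everywhere. Restriction to the subspace is thus injective, which gives (7).

Select $r_0$ of the forms with generically independent gradients. Call $\alpha$ *good* if their gradients are independent at $\alpha$. A nonzero minor has degree at most $rm$. By the Schwartz–Zippel lemma, for large $n$ at least a fraction $1-\delta/2$ of the $\alpha_j$ are good. Fix a good grid value $\alpha_*$. For large $n$, more than $q'$ units carry it.

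For each selected form $P$, define a linear map $\Pi_P:\operatorname{Hom}(\mathbb R^r,\mathcal V)\to\mathcal V$. Row $j$ of layer $L$ in $\Pi_P(w)$ is taken from $w(\nabla P(\alpha_j))$, and the earlier layers are taken from $w(\nabla P(\alpha_*))$. Together, these $r_0$ maps have rank at least $r_0(1-\delta/2)\dim\mathcal V$.

We next show that

$$\dim\Pi_P(\mathcal N)=O(p/n).\tag{8}$$

By (F4), the edits whose hidden matrices all have rank at most $6q'+1$ form a cone of dimension $O(p/n)$. If (8) fails with a large enough constant, there is a subspace $\mathcal N'\subset\mathcal N$ of dimension $3q+1$ such that $\Pi_P(w)$ avoids this cone for every nonzero $w\in\mathcal N'$.

Let $\mathbb K$ be generated by $\theta$, the $\alpha_j$, a basis of $\mathcal N'$ and an element $\lambda\in\Lambda$ that gives $P$. By Lemma 9, choose $x\in\Gamma'$ with $\operatorname{def}(\xi/\mathbb K)\le q$. Apply Lemma 10 to (6), indexed by the basis of $\mathcal N'$. The functionals $w\mapsto a_j(w(\nabla P(\alpha_j)))$ then span at most $3q$ dimensions on $\mathcal N'$. So they all vanish at some $w\ne0$.

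We have $\operatorname{def}(\xi/\mathbb K(w))\le q'$. Lemma 11(a) bounds the rank of layer $L$ of $\Pi_P(w)$ by $3q'+1$. Lemma 11(b), applied to the units carrying $\alpha_*$, bounds the earlier ranks by $6q'+1$. Thus $\Pi_P(w)$ lies in the cone. This contradiction proves (8).

Since $\dim Z$ is the codimension of $\mathcal N$, we can combine (7), (8) and Lemma 17:

$$r_0\big[(1-\delta/2)\dim\mathcal V-O(p/n)\big]\le\dim Z\le(s+D)\,D_m(r_0)\le(s+D)\,r_0\,\frac Dr.$$

For large $n$, this contradicts $sD/r\le(1-\delta)\dim\mathcal V$. The claim follows.

**Step 3: an open set of solutions.** Choose $X\in\Gamma^s$ at which the derivative is surjective for every $g$. By the implicit function theorem, every nearby pair $(\theta_0,X')$ admits solutions close to the $v_g$. These maps remain injective. In case 2, edits to different groups have additive effects on the output. The sum of their images is therefore an $m$-flat subspace of dimension $Gr$. ∎

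*Proof of Theorem 7.* For $m=2$, take $r=\lfloor2\beta-4\rfloor$. If $r\le0$, the claim is trivial. Otherwise $D_2(r)/r=(r+3)/2\le\beta-\frac12$. The readout has only $O(p/n)$ parameters, so case 1 of Proposition 6 applies with $\delta=1/(4\bar\beta)$. It gives $d_2\ge r\ge2\beta-5$.

For $m\ge3$, take $r\le3$ with $c_m=r^2/D_m(r)$, and put $G=\lfloor(c_m\rho-1)/r\rfloor$. If $G\le0$, the claim is trivial. This leaves finitely many $m$. Form $G$ groups of $\lfloor n_L/G\rfloor$ units. As $n\to\infty$,

$$\frac{\dim\mathcal V_g}s\ge(1-o(1))\,\frac{c_m\rho}{c_m\rho-1}\cdot\frac{D_m(r)}r.$$

Case 2 of Proposition 6 applies with the same $\delta$, and gives $d_m\ge Gr\ge c_m\rho-4$. ∎
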